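# COUNTABLY MANY TIE-BREAKING RULES DO NOT SUFFICE

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many selections are needed on a compact metric space if each non-empty closed subset is to be a point of continuity, in the Hausdorff metric, of at least one of them. For every such space of covering dimension at least two, the answer is exactly $\aleph_1$. For a compact convex subset of a normed space, we also determine, up to absolute constants, the least worst-case oscillation of the best of $k$ selections. In Hilbert space, nearest-point selections with reference points in the ambient space attain this order. We then apply the lower bounds to infinite horizon optimization. Given countably many deterministic tie-breaking rules on a compact strategy space of dimension at least two, each depending only on the horizon and the current solution set, there is a discounted problem whose solution sets converge while every one of the rules diverges.

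**Key Words and Phrases**

Hausdorff metric, selection, nearest-point selection, countably continuous mapping, covering dimension, bramble, tie-breaking, infinite horizon optimization.

## 1 Introduction

An infinite horizon optimization problem over a compact metric space $(X,d)$ is usually approached through the optimal solution sets $X^*(T)$ of its finite horizon truncations. Even when these sets converge, a point must be chosen from each, and the chosen points need not converge. Schochetman and Smith [14] showed that choosing a point nearest to a reference point $p$ succeeds whenever $p$ has a unique nearest point in the limit set. They also noted that such a $p$ may be hard to find, since the limit is unknown.

The obvious remedy is to try a list of reference points, or a list of entirely different rules, and require only that one of them work. A countable dense list of reference points handles every limit set with an isolated point. We show that no countable list of selections handles all limit sets once $\dim X\ge 2$. For convex $X$, we also measure how close a finite list can come.

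The case of one selection is classical. Following work of Michael [11] and Kuratowski, Nadler and Young [7], van Mill and Wattel [12] proved that a compact Hausdorff space has a continuous selection if and only if it is orderable. See Gutev [4] for recent work on such selections. The closest lower bounds known to us for several selections come from Smale's topological complexity [16]. Vassiliev [17] showed that, for $n$ a prime power, choosing a point from an $n$-point subset of the plane requires $n$ open domains of continuity. By the observation above, finite sets cannot defeat a countable list. At the same dimension threshold as ours, Levin and Sternfeld [10] and Levin and Rogers [9] proved that the space of subcontinua is infinite-dimensional and is not a C-space. Largeness of a hyperspace does not by itself obstruct selection, however: the closed subsets of an interval form a Hilbert cube, on which the minimum is continuous.

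Our proof combines three older ideas. Miller [13] used a fixed point theorem to defeat countably many partial continuous maps at once; Kihara and Pauly [6] relate this work to countable continuity. Families of mutually touching connected sets, now called brambles, were used by Seymour and Thomas [15] to characterize tree-width. Fixed point theorems for weighted multivalued maps are due to Darbo [3] and were developed further in [2]. Weights allow us to dispense with any assumption that $X$ contains arcs or is locally connected.

In section 2 we introduce oscillation and show that $\aleph_1$ selections always suffice. In section 3 we prove a general lower bound from weighted brambles. In section 4 we construct such a bramble in every compact metric space of dimension at least two, obtaining our main result. Section 5 gives matching bounds for $k$ selections on convex sets, including the strategy space of Example 5.6 of [14]. Finally, in section 6, we realize the lower bounds by discounted optimization problems.

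## 2 Sufficient Families of Selections

Let $(X,d)$ be a non-empty compact metric space. Let $\mathcal C(X)$ be the compact space of its non-empty closed subsets with the Hausdorff metric $D$. We write $B(p,r)$ for an open ball. A *selection* is any mapping $S:\mathcal C(X)\to X$ with $S(F)\in F$ for all $F$. No measurability is assumed.

For a mapping $S$ from $\mathcal C(X)$ into a metric space, define
$$\operatorname{osc}(S,F)=\inf_{\eta>0}\operatorname{diam}\{S(H):D(H,F)<\eta\}.$$
This vanishes exactly when $S$ is continuous at $F$. For a selection, it is the diameter of the set of all limits of $S(F_i)$ along sequences $F_i\to F$.

A family of selections is *sufficient* if each $F$ in $\mathcal C(X)$ is a point of continuity of some member. Let $t(X)$ be the least cardinality of a sufficient family. For $k\ge1$, let
$$\omega_k(X)=\inf_{S_1,\dots,S_k}\ \sup_{F\in\mathcal C(X)}\ \min_{1\le n\le k}\operatorname{osc}(S_n,F).$$

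The following is a minor variant of [14, Lemma 5.1].

**Lemma 2.1** *Let $p$ be a continuous mapping from $\mathcal C(X)$ into a metric space containing $X$, and let $S(F)$ be a point of $F$ nearest to $p(F)$. Then $\operatorname{osc}(S,F)$ is at most the diameter of the set of points of $F$ nearest to $p(F)$. In particular, it is at most $2d(p(F),F)$.*

**Proof:** If $F_i\to F$ and $S(F_i)\to x$, then $x\in F$ and
$$d(p(F),x)=\lim d(p(F_i),F_i)=d(p(F),F).$$
Thus $x$ is a nearest point. ∎

Hence one nearest-point selection for each $p\in X$ gives a sufficient family. The next construction, based on the familiar method of successive approximation [8], reduces the number to $\aleph_1$ without the continuum hypothesis.

**Theorem 2.2** *There are selections $S^s$, $1<s<2$, such that each $F$ in $\mathcal C(X)$ is a point of continuity of all but countably many of them. Consequently, $t(X)\le\aleph_1$.*

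**Proof:** By listing successively finer finite covers, choose balls $B(p_j,r_j)$ with $r_j\to0$ such that each point of $X$ lies in infinitely many. For a non-empty finite set $J$ of indices, the function
$$\theta_J(F)=\min_{x\in F}\max_{j\in J}d(x,p_j)/r_j$$
is continuous on $\mathcal C(X)$. Given $s$ and $F$, put $J_0=\emptyset$. Accept $j$, and put $J_j=J_{j-1}\cup\{j\}$, if $\theta_{J_{j-1}\cup\{j\}}(F)<s$. Otherwise put $J_j=J_{j-1}$.

Infinitely many indices are accepted. If not, some $x\in F$ satisfies $d(x,p_i)<sr_i$ for every accepted $i$, and any later $j$ with $x\in B(p_j,r_j)$ would also be accepted. Therefore, the non-empty compact sets
$$\{x\in F:d(x,p_i)\le sr_i,\ i\in J_j\},\qquad j=1,2,\dots,$$
decrease to a single point, which we call $S^s(F)$.

Suppose $s$ differs from the countably many numbers $\theta_J(F)$, and let $j$ be accepted for $F$. For $H$ near $F$, the first $j$ decisions are unchanged, so $d(S^s(H),S^s(F))\le4r_j$. Thus $S^s$ is continuous at $F$. It follows that any $\aleph_1$ values of $s$ give a sufficient family. ∎

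## 3 Weighted Brambles

Let $G$ be an abelian group. A *weight* on $M\in\mathcal C(X)$ is a finitely additive $G$-valued function $w$ on the relatively clopen subsets of $M$. A *weighted bramble* is a non-empty family of such pairs $(M,w)$ satisfying:

(a) $w(M)\ne0$ for each member.

(b) If $(M,w)$ and $(M',w')$ are members and $U$ is relatively clopen in $M\cup M'$, then $w(U\cap M)=w'(U\cap M')$.

By (b), all members have the same total weight $g\neq0$. For example, any non-empty family of pairwise intersecting continua is a weighted bramble, with $G=\mathbb Z$ and $w(M)=1$.

Embed $X$ isometrically in a normed space $Z$. For $A\subseteq Z$, let $A^\delta$ be its open $\delta$-neighborhood. Let $\operatorname{Fin}(A)$ be the space of non-empty finite subsets of $A$, again with the Hausdorff metric. The next lemma is standard; the argument is that of [1, section 3.4.1].

**Lemma 3.1** *If $V$ is a non-empty connected open subset of $Z$, then $\operatorname{Fin}(V)$ is path connected, and its singular homology with coefficients in $G$ vanishes in positive degrees.*

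**Proof:** Moving the points of a finite set along paths to one point proves path connectedness. Fix a base point $H_0$ and $j\ge1$. Let $\kappa$ be the endomorphism of $\pi_j(\operatorname{Fin}(V),H_0)$ induced by $H\mapsto H\cup H_0$, so that $\kappa\circ\kappa=\kappa$. Union induces the homomorphism $(a,b)\mapsto\kappa(a)\kappa(b)$.

Since $H\cup H=H$, we have $a=\kappa(a)^2$. Applying $\kappa$ gives $\kappa(a)=\kappa(a)^2$, whence $a=1$. All homotopy groups vanish, and the Hurewicz and universal coefficient theorems complete the proof. ∎

**Lemma 3.2** *Let $Y$ be a triangulated simplex of dimension $r\ge2$. To each vertex $v$ of the triangulation, assign a member $(M_v,w_v)$ of a weighted bramble. Fix $\delta>0$, and for each closed simplex $\tau$ of the triangulation put*
$$V_\tau=\bigcup_{v\text{ a vertex of }\tau}M_v^\delta.$$
*If $\sigma:\operatorname{Fin}(X^\delta)\to\operatorname{int}Y$ is continuous, then $\sigma(H)\in\tau$ for some $\tau$ and some $H\in\operatorname{Fin}(V_\tau)$.*

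**Proof:** The components of $V_\tau$ are open, and each meets the compact union of the corresponding $M_v$. Hence they are finite in number. Define
$$W_\tau=\bigcup_{V\text{ a component of }V_\tau}\tau\times\operatorname{Fin}(V),\qquad W=\bigcup_\tau W_\tau.$$
By Lemma 3.1, the sets $\tau\times\operatorname{Fin}(V)$ are the path components of $W_\tau$, and $W_\tau$ has no homology in positive degrees. Also, $W_\tau\subseteq W_{\tau'}$ when $\tau$ is a face of $\tau'$.

We construct a chain map $\psi$ from the integral simplicial chains of $Y$ to the singular $G$-chains of $W$, with $\psi(\tau)$ supported in $W_\tau$. For a vertex $v$, choose a point $x_V$ in each component $V$ of $M_v^\delta$, and set
$$\psi(v)=\sum_V w_v(V\cap M_v)\,(v,\{x_V\}).$$
Let $\tau$ be an edge with vertices $v,v'$, and let $V$ be a component of $V_\tau$. The coefficients of $\psi(v')-\psi(v)$ in $\tau\times\operatorname{Fin}(V)$ sum to
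$$w_{v'}(V\cap M_{v'})-w_v(V\cap M_v),$$
which is zero by (b). Hence $\psi(v')-\psi(v)$ bounds a chain in $W_\tau$, which we take as $\psi(\tau)$. For a simplex $\tau$ of higher dimension, $\psi(\partial\tau)$ is inductively a cycle of positive degree in $W_\tau$, so it too bounds a chain $\psi(\tau)$.

Let $c$ be the fundamental chain of $Y$, let $z=\partial c$, and let $P:W\to Y$ be the projection. Then $P\psi(v)=gv$, and $P\psi(\tau)$ is supported in $\tau$. By the acyclic carrier theorem applied on $\partial Y$, the cycle $P\psi(z)$ is homologous there to $gz$. It is therefore non-zero in $H_{r-1}(\partial Y;G)\cong G$.

Suppose the conclusion is false. Then $\sigma(H)\ne y$ for all $(y,H)\in W$. Let $Q(y,H)$ be the point where the ray from $\sigma(H)$ through $y$ meets $\partial Y$. The mapping $Q:W\to\partial Y$ is continuous and agrees with $P$ whenever $y\in\partial Y$. Consequently,
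$$P\psi(z)=Q\psi(z)=\partial Q\psi(c)$$
is a boundary in $\partial Y$, a contradiction. ∎

From now on, $E$ denotes a real normed space of dimension at least two.

**Theorem 3.3** *Let $f:X\to E$ be continuous, and let $\{\epsilon_n\}$ be a finite or infinite sequence of positive numbers. Suppose $X$ has a weighted bramble with the following property: for every index $k$ and all $y_1,\dots,y_k\in E$, some member $(M,w)$ satisfies*
$$\|f(x)-y_n\|\ge\epsilon_n,\qquad x\in M,\ 1\le n\le k.\tag{1}$$
*Then, for any selections $\{S_n\}$, there exists $F\in\mathcal C(X)$ such that $\operatorname{osc}(f\circ S_n,F)\ge\epsilon_n$ for all $n$.*

**Proof:** Fix $k$ and $\delta>0$. Choose $F_1,\dots,F_m$ whose open $\delta$-balls cover $\mathcal C(X)$. Each $H\in\operatorname{Fin}(X^\delta)$ is at distance less than $2\delta$ from some $F_j$. We may thus normalize the functions $\max(0,2\delta-D(H,F_j))$ to obtain a partition of unity $\{\lambda_j\}$ on $\operatorname{Fin}(X^\delta)$. Define
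$$\sigma(H)=\sum_{j=1}^m\lambda_j(H)\bigl(f(S_1(F_j)),\dots,f(S_k(F_j))\bigr).$$
This is a continuous mapping into $E^k$, which we give the maximum norm. Its range is bounded and finite-dimensional, so it lies in the relative interior of a simplex $Y\subseteq E^k$ of dimension at least two.

Triangulate $Y$ with mesh less than $\delta$. For each vertex $v=(v_1,\dots,v_k)$, choose a member $(M_v,w_v)$ satisfying (1) with $y_n=v_n$. Lemma 3.2 gives $\tau$ and $H\in\operatorname{Fin}(V_\tau)$ such that $y=\sigma(H)\in\tau$. Move each point of $H$ by less than $\delta$ into some $M_v$, with $v$ a vertex of $\tau$. We obtain $K\in\mathcal C(X)$ with $D(H,K)<\delta$. Since $S_n(K)$ belongs to one of these $M_v$,
$$\|f(S_n(K))-y_n\|>\epsilon_n-\delta,\qquad n\le k.$$
But $y_n$ is a convex combination of points $f(S_n(F_j))$ with $D(F_j,K)<3\delta$. Hence, for each $n\le k$, there exists $K'_n\in\mathcal C(X)$ with
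$$D(K,K'_n)<3\delta,\qquad \|f(S_n(K))-f(S_n(K'_n))\|>\epsilon_n-\delta.\tag{2}$$

Now let $\delta\to0$, while $k$ increases to the length of the sequence. Along a subsequence, the sets $K$ converge to some $F$. For each fixed $n$, the sets $K'_n$ also converge to $F$, and (2) gives the result. ∎

## 4 Spaces of Dimension at Least Two

Identify the plane with $\mathbb C$, and consider the crosses
$$\Gamma_s=(\{s\}\times[0,1])\cup([0,1]\times\{s\}),\qquad 0\le s\le1.$$
Any two of them meet. Their inverse images under a mapping from $X$ may be badly disconnected, but for a suitable mapping they carry compatible weights.

**Lemma 4.1** *If $\dim X\ge2$, then there are a continuous mapping $f:X\to\mathbb C$ and weights $w_s$ such that the pairs $(f^{-1}(\Gamma_s),w_s)$, $0\le s\le1$, form a weighted bramble.*

**Proof:** A compact metric space has dimension at most one if and only if every continuous mapping from a closed subset into the circle extends to the whole space [5, Theorem VI 4]. Choose a closed set $A\subseteq X$ and a continuous mapping $\varphi$ from $A$ to the unit circle with no such extension. By Tietze's theorem, extend $2\varphi$ to $f:X\to\mathbb C$. Let $\Omega=\{z:|z|<2\}$. This disc contains all the crosses and misses $f(A)$.

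For compact $L\subseteq\Omega$, let $\Lambda(L)$ be the group of continuous integer-valued functions on $f^{-1}(L)$. For $h\in\Lambda(L)$ and $q\in L$, let $h|_q$ be its restriction to $f^{-1}(q)$. Define $G$ to be the quotient of $\bigoplus_{q\in\Omega}\Lambda(\{q\})$ by the subgroup generated by
$$h|_q-h|_{q'},\qquad q\ne q',\quad h\in\Lambda([q,q']),$$
where $[q,q']$ is the line segment.

We claim that the constant function $1$ on $f^{-1}(0)$ has non-zero class in $G$. Suppose not. Then there are finitely many segments $L_j=[q_j,q'_j]$ and functions $h_j\in\Lambda(L_j)$ such that, for all $x\in X$,
$$\sum_{j:\,q_j=f(x)}h_j(x)-\sum_{j:\,q'_j=f(x)}h_j(x)=
\begin{cases}1,&f(x)=0,\\0,&f(x)\ne0.\end{cases}\tag{3}$$
We use this identity to extend $\varphi$.

The level sets of $h_j$ are compact, disjoint and finite in number. Thus $h_j$ extends to a locally constant integer-valued function on an open neighborhood of $f^{-1}(L_j)$. By compactness, this neighborhood contains $f^{-1}(O_j)$ for some open set $O_j$ with $L_j\subseteq O_j\subseteq\Omega$. Choose a continuous $\chi_j:\mathbb C\to[0,1]$ which equals $1$ near $L_j$ and has compact support in $O_j$.

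Put $\nu(z)=z/|z|$ for $z\ne0$, and $\nu(0)=1$. The principal argument $\vartheta_j(z)$ of $(z-q_j)/(z-q'_j)$ is continuous off $L_j$. Hence
$$\gamma_j=\exp\bigl(i(\chi_j-1)\vartheta_j\bigr),$$
extended by $1$ on $L_j$, is continuous on $\mathbb C$. The circle-valued function
$$u_j(z)=\nu(z-q_j)\,\nu(z-q'_j)^{-1}\gamma_j(z)$$
equals $1$ outside the support of $\chi_j$. Define
$$\Phi(x)=\nu(f(x))\prod_j u_j(f(x))^{-h_j(x)},$$
where the $j$th factor is read as $1$ if $f(x)\notin O_j$.

Fix $x\in X$ and put $q=f(x)$. If $q\notin O_j$, the $j$th factor is $1$ near $x$. If $q\in O_j$, its exponent is constant near $x$. Therefore, near $x$, the function $\Phi$ is the product of a function continuous at $x$ and a fixed integer power of $\nu(f(\cdot)-q)$. By (3), this power is zero. Thus $\Phi$ is continuous on $X$. On $A$ we have $\Phi=\nu\circ f=\varphi$. This contradiction proves the claim.

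For $U$ relatively clopen in $f^{-1}(\Gamma_s)$, let $w_s(U)$ be the class in $G$ of $1_U|_q$, where $q\in\Gamma_s$. This is independent of $q$, since $\Gamma_s$ is star-shaped about $(s,s)$, and it is additive in $U$. Condition (b) for $w_s$ and $w_{s'}$ follows by evaluating both at the common point $q=(s,s')$. In particular, all total weights equal that of $w_0$. This is non-zero by the claim, because $0\in\Gamma_0$. Hence (a) holds, and each $f^{-1}(\Gamma_s)$ is non-empty. ∎

**Theorem 4.2** *Suppose $\dim X\ge2$. There are positive numbers $\eta_1,\eta_2,\dots$, depending only on $(X,d)$, such that for any selections $S_1,S_2,\dots$, some $F\in\mathcal C(X)$ satisfies*
$$\operatorname{osc}(S_n,F)\ge\eta_n,\qquad n=1,2,\dots.$$
*Consequently, $t(X)=\aleph_1$.*

**Proof:** Take $f$ from Lemma 4.1 and put $\epsilon_n=2^{-n-3}$. If $\Gamma_s$ meets $B(y_n,\epsilon_n)$, then $s$ is within $\epsilon_n$ of a coordinate of $y_n$. The excluded values of $s$ have total measure at most $4\sum\epsilon_n=1/2$. Thus (1) holds for some cross, and Theorem 3.3 gives $F$ with $\operatorname{osc}(f\circ S_n,F)\ge\epsilon_n$ for all $n$.

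Choose $\eta_n>0$ so that $d(x,x')<\eta_n$ implies $|f(x)-f(x')|\le\epsilon_n/2$. Then $\operatorname{osc}(S_n,F)\ge\eta_n$. The last assertion follows from Theorem 2.2. ∎

The conclusion persists if continuity is required only relative to a subset.

**Corollary 4.3** *If $\dim X\ge2$, then $\mathcal C(X)$ is not a countable union of subspaces each of which admits a continuous selection.*

**Proof:** By Theorem 4.2, it suffices to extend a continuous selection $S$ on a non-empty subspace $\mathcal A$ to a selection on $\mathcal C(X)$ which is continuous at each point of $\mathcal A$. For $F\in\overline{\mathcal A}\setminus\mathcal A$, let $S(F)$ be any limit of $S(F_i)$ with $F_i\in\mathcal A$ and $F_i\to F$. This gives a selection on $\overline{\mathcal A}$, continuous at the points of $\mathcal A$.

For any other $F$, choose $F'\in\overline{\mathcal A}$ nearest to $F$, and let $S(F)$ be a point of $F$ nearest to $S(F')$. Then $d(S(F),S(F'))\le D(F,F')$. If $F$ tends to a point of $\mathcal A$, then $F'$ tends to the same point, and the required continuity follows. ∎

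**Example 4.4** The dimension hypothesis cannot be lowered to one, since the minimum is a continuous selection on $[0,1]$. Some one-dimensional spaces nevertheless require $\aleph_1$ selections. Let $X$ be the union of the crosses $\Gamma_s$ with $s$ in the Cantor set. Take a non-atomic probability measure on the Cantor set, and choose $\epsilon_n$ so that intervals of length $2\epsilon_n$ have measure less than $2^{-n-2}$. The proof of Theorem 4.2, with $f$ the inclusion, gives $t(X)=\aleph_1$.

**Example 4.5** Let $X=Y^{\mathbb N}$, where $Y$ is a non-empty compact metric space of decisions. If $Y$ is totally disconnected, then $X$ embeds in the line and $t(X)=1$. Otherwise, choose a non-degenerate continuum $K\subseteq Y$ and a continuous $h:Y\to[0,1]$ with $h(K)=[0,1]$. With all later decisions fixed, the sets
$$(K\times\{a\})\cup(\{a\}\times K),\qquad a\in K,$$
are pairwise intersecting continua. The mapping $f(x)=(h(x_1),h(x_2))$ takes them onto the crosses, so $t(X)=\aleph_1$ as before. Thus, for such strategy spaces, either one selection suffices or no countable family does.

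## 5 Finitely Many Selections on Convex Sets

In this section, $X$ is a compact convex subset of $E$ with diameter $\Delta>0$. We first obtain a bramble from a measure, by the familiar device of joining two random points by a path.

**Lemma 5.1** *Let $\mu$ be a Borel probability measure on $X$, and put $\beta(r)=\sup_{p\in E}\mu(X\cap B(p,r))$. Suppose $0<\epsilon_n\le\Delta$ and*
$$\sum_n\frac{\Delta}{\epsilon_n}\,\beta(4\epsilon_n)<\frac12.$$
*Then, for any selections $\{S_n\}$, some $F$ satisfies $\operatorname{osc}(S_n,F)\ge\epsilon_n$ for all $n$.*

**Proof:** The continua in $X$ of measure greater than $1/2$ intersect pairwise. We verify (1) for this bramble, with $f$ the inclusion.

Choose $x,x'$ independently according to $\mu$, and let $0<\epsilon\le\Delta$. There is a set of $\lceil\Delta/(2\epsilon)\rceil\le\Delta/\epsilon$ numbers $s_j\in[0,1]$ which comes within $\epsilon/\Delta$ of every point of $[0,1]$. If $[x,x']$ meets $B(y,\epsilon)$, then
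$$s_jx+(1-s_j)x'\in B(y,2\epsilon)$$
for some $j$. For each $j$, one endpoint has coefficient at least $1/2$. Given the other endpoint, this event confines it to a ball of radius $4\epsilon$. Hence the segment meets $B(y,\epsilon)$ with probability at most $(\Delta/\epsilon)\beta(4\epsilon)$.

It follows that $[x,x']$ misses all of $B(y_1,\epsilon_1),\dots,B(y_k,\epsilon_k)$ with probability greater than $1/2$. By Fubini's theorem, there is an $x$ for which
$$M=\{x'\in X:[x,x']\text{ misses these balls}\}$$
has measure greater than $1/2$. This set is closed and star-shaped, so it is a continuum, and it satisfies (1). Now apply Theorem 3.3. ∎

Fix $a,b\in X$ with $\|b-a\|=\Delta$, and let $u=(b-a)/\Delta$. Let $\rho_k$ be the infimum of the numbers $\rho$ for which $X$ lies within distance $\rho$ of a union of $k$ lines parallel to $u$. Equivalently, $\rho_k$ is the covering radius, for $k$ centers, of the image of $X$ in $E/\mathbb Ru$.

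**Theorem 5.2** *Let $k\ge1$.*

*(i) We have $\rho_k/1024\le\omega_k(X)\le4\rho_k$.*

*(ii) If $E$ is a Hilbert space and $\rho>\rho_k$, then there are $p_1,\dots,p_k\in E$ such that any nearest-point selections $S_{p_n}$ defined by these points satisfy*
$$\min_{n\le k}\operatorname{osc}(S_{p_n},F)\le2\rho,\qquad F\in\mathcal C(X).$$

**Proof:** (i) Write $|\cdot|_u$ for distance to $\mathbb Ru$. For the lower bound, let $0<\rho<\rho_k$. We can successively choose $x_0,\dots,x_k\in X$ whose mutual $|\cdot|_u$-distances exceed $\rho$. On a segment from $x_i$ to any other of these points, choose $x_{ij}$ with
$$|x_{ij}-x_i|_u=j\rho/64,\qquad j=0,\dots,31.$$
These $32(k+1)$ points have mutual $|\cdot|_u$-distances at least $\rho/64$. Therefore, the segments
$$L_{ij}=\tfrac12\bigl(x_{ij}+[a,b]\bigr)\subseteq X,$$
each parallel to $u$ and of length $\Delta/2$, are at least $\rho/128$ apart.

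Let $\mu$ be normalized length on their union, and put $\epsilon=\rho/1024\le\Delta$. An open ball of radius $4\epsilon$ meets at most one segment, in length at most $8\epsilon$. Consequently,
$$k\frac\Delta\epsilon\beta(4\epsilon)\le k\frac\Delta\epsilon\cdot\frac{8\epsilon}{16(k+1)\Delta}<\frac12.$$
Lemma 5.1 gives $\omega_k(X)\ge\rho/1024$.

For the upper bound, let $\rho>\rho_k$. By the Hahn–Banach theorem, choose a linear functional $\ell$ with $\|\ell\|=\ell(u)=1$. Write the covering lines as $q_n+\mathbb Ru$, where $\ell(q_n)=0$. Put
$$m(F)=\min_{x\in F}\ell(x),\qquad c_n(F)=q_n+m(F)u,$$
and let $S_n(F)$ be a point of $F$ nearest to $c_n(F)$.

Given $F$, choose $x\in F$ with $\ell(x)=m(F)$. For some $n$ and $s$, we have $\|x-q_n-su\|\le\rho$. Applying $\ell$ gives $|m(F)-s|\le\rho$, so $\|x-c_n(F)\|\le2\rho$. By Lemma 2.1, $\operatorname{osc}(S_n,F)\le4\rho$.

(ii) Now $\ell=\langle\cdot,u\rangle$. Take $p_n=c_n(X)$. With $F,x,n$ as above, let $h=m(F)-m(X)\ge0$. Then $\|x-p_n\|^2\le\rho^2+h^2$, whereas every $z\in F$ satisfies
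$$\|z-p_n\|^2=\|z-c_n(F)\|^2+2h\bigl(\ell(z)-m(F)\bigr)+h^2\ge\|z-c_n(F)\|^2+h^2.$$
All points of $F$ nearest to $p_n$ are therefore within $\rho$ of $c_n(F)$. Apply Lemma 2.1. ∎

Thus, in Hilbert space, allowing arbitrary selections improves on nearest-point selections with reference points in $E$ by at most an absolute factor.

**Corollary 5.3** *Suppose $X$ has finite affine dimension $N\ge2$. Then $\omega_k(X)$ is of exact order $k^{-1/(N-1)}$, with constants depending on $X$. Moreover, the following are equivalent for positive numbers $\epsilon_1,\epsilon_2,\dots$:*

*(i) $\sum_n\epsilon_n^{N-1}=\infty$.*

*(ii) There are selections $S_n$ such that $\inf_n\operatorname{osc}(S_n,F)/\epsilon_n=0$ for every $F\in\mathcal C(X)$.*

**Proof:** The image $X'$ of $X$ in $E/\mathbb Ru$ is a convex body of dimension $N-1$. Its covering radii have order $k^{-1/(N-1)}$, which proves the first assertion.

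If the series converges, take $\mu$ to be normalized volume, so that $\beta(r)=O(r^N)$. Lemma 5.1 applies to $\{c\epsilon_n\}$ for small $c>0$, and (ii) fails.

Suppose the series diverges. Finitely many cubes with sides of the form $2^{-j}$, $j\ge0$, and total volume at least one can be translated to cover the unit cube: place them in uncovered dyadic cells in decreasing order of size. We can therefore divide the indices into finite blocks $I_1,I_2,\dots$ so that suitably centered balls of radii $\epsilon_n/i$, $n\in I_i$, cover $X'$. Use these centers in the upper bound construction of Theorem 5.2(i). For every $F$ and $i$, some $n\in I_i$ then has $\operatorname{osc}(S_n,F)\le4\epsilon_n/i$. ∎

**Example 5.4** Let $X=[-1,1]^{\mathbb N}$ with $d(x,y)=\sum_i|x_i-y_i|/2^i$, as in [14, Example 5.6]. This is a convex set of diameter $2$ in a weighted $\ell^1$ space. For $k\ge2$, put $\lambda=\sqrt{2\log_2k}$. We show that
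$$\frac{\lambda2^{-\lambda}}{4000}\le\omega_k(X)\le8\lambda2^{-\lambda},$$
and that nearest-point selections defined by points of $X$ achieve the upper bound.

First let $m=\lfloor\lambda\rfloor$. For $i\le m$, divide $[-1,1]$ into $2^{m-i}$ equal intervals and allow their midpoints as $i$th coordinates. Set all later coordinates equal to zero. This gives $2^{m(m-1)/2}\le k$ points, and every point of $X$ is within $(m+1)2^{-m}\le4\lambda2^{-\lambda}$ of one of them. Lemma 2.1 gives the upper bound.

Now let $m=\lceil\lambda\rceil\ge2$, and let $\mu$ be the product of uniform measures. Project onto the coordinates $x_i/2^i$, $i\le m$. The volume of an $m$-dimensional $\ell^1$ ball gives
$$\beta(r)\le2^{m(m-1)/2}\frac{(2r)^m}{m!}\le2^{m(m-1)/2}\left(\frac{2er}{m}\right)^m.$$
Take $c=1/2000$ and $\epsilon=cm2^{-m}$. Since $k\le2^{m^2/2}$ and $8\sqrt2\,e<31$,
$$k\frac2\epsilon\beta(4\epsilon)\le\frac2{cm}(8\sqrt2\,ec)^m\le961c<\frac12.$$
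Lemma 5.1 yields $\omega_k(X)\ge\epsilon\ge\lambda2^{-\lambda}/4000$.

## 6 Application to Infinite Horizon Optimization

Fix a discount factor $0<\alpha<1$. By a *discounted problem* on $X$, we mean a uniformly bounded, uniformly Lipschitz sequence of costs $c_t:X\to\mathbb R$. Put
$$C(x,T)=\sum_{t=1}^T\alpha^tc_t(x),\qquad C(x)=\sum_{t=1}^\infty\alpha^tc_t(x),$$
and let $X^*(T)$ and $X^*$ be the respective sets of minimizers.

A *tie-breaking rule* is a mapping $R$ with $R(T,F)\in F$ for $T=1,2,\dots$ and $F\in\mathcal C(X)$. Thus a rule is deterministic and may use the horizon and the current solution set, but not the costs or earlier solution sets. The nearest-point rules of [14] are of this kind.

**Lemma 6.1** *If $F_T\to F$ in $\mathcal C(X)$, then there is a discounted problem with $X^*(T)=F_T$ for all $T$, and $X^*=F$.*

**Proof:** The sets $K_t=F\cup\bigcup_{T\ge t}F_T$ are closed and decrease to $F$. Define
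$$c_t(x)=d(x,K_t)+d(x,F_t)-\alpha^{-1}d(x,F_{t-1}),$$
omitting the last term when $t=1$. These costs are uniformly bounded and have Lipschitz constant at most $2+\alpha^{-1}$. By telescoping,
$$C(x,T)=\alpha^Td(x,F_T)+\sum_{t=1}^T\alpha^td(x,K_t),\qquad C(x)=\sum_{t=1}^\infty\alpha^td(x,K_t).$$
Both functions are non-negative. Since $F_T\subseteq K_t$ for $t\le T$, their zero sets are $F_T$ and $F$, respectively. ∎

**Theorem 6.2** *Suppose $\dim X\ge2$, and let $R_1,R_2,\dots$ be tie-breaking rules. There is a discounted problem such that:*

*(i) $X^*(T)\to X^*$ in the Hausdorff metric.*

*(ii) For each $n$, the sequence $R_n(T,X^*(T))$ has two accumulation points at distance at least $\eta_n$, where $\eta_n>0$ is as in Theorem 4.2.*

*If the rules do not depend on $T$, we may also require $D(X^*(T),X^*)\le\delta_T$ for any prescribed positive numbers $\delta_T$.*

**Proof:** Let $S_n(H)$ be an accumulation point of $R_n(T,H)$ as $T\to\infty$. Each $S_n$ is a selection. Choose $F$ by Theorem 4.2, and list the indices $n$ so that each occurs infinitely often.

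At step $j$, with index $n$, choose $H,H'$ within $1/j$ of $F$ such that
$$d(S_n(H),S_n(H'))>\eta_n-1/j.$$
There are horizons $T<T'$, larger than all those already used, for which
$$d(R_n(T,H),R_n(T',H'))>\eta_n-1/j.$$
Set $F_T=H$ and $F_{T'}=H'$. At every horizon never used, set $F_T=F$. Then $F_T\to F$, and Lemma 6.1 provides a problem with these solution sets. Compactness gives (ii).

If the rules do not depend on the horizon, choose $T,T'$ first. Then require also that $H,H'$ be within $\min(\delta_T,\delta_{T'})$ of $F$. ∎

**Corollary 6.3** *Let $X$ be as in section 5, and let $0<\rho<\rho_k$. For any $k$ tie-breaking rules, there is a discounted problem with $X^*(T)\to X^*$ on which each rule has two accumulation points at distance at least $\rho/1024$.*

**Proof:** Repeat the preceding proof, using the lower bound of Theorem 5.2 in place of Theorem 4.2. ∎

**Remark** For $X=[-1,1]^{\mathbb N}$, simultaneous divergence can be obtained with costs that do not anticipate future decisions. Let $\pi$ be the projection onto the first two coordinates. Apply the construction on the square to the rules $(T,H)\mapsto\pi R_n(T,\pi^{-1}H)$, taking $F_1$ to be the whole square, and compose the costs with $\pi$. Then $c_1=0$, and every later cost depends only on $x_1$ and $x_2$.

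Finally, the number of rules in Theorem 6.2 cannot be increased. By Theorem 2.2, whenever $X^*(T)\to X^*$, all but countably many of the rules $S^s$ converge to an infinite horizon optimum.
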